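# Bounds on orthogonal sets in balls of neural-network variation and comparison with $n$-widths

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lower bounds on the complexity of linear models are often proved by placing in the hypothesis class an orthogonal set 'not quickly vanishing with respect to $D$', i.e. one that has, for every $k$, at least $k^D$ elements of norm at least $1/k$. Such bounds survive the passage to an equivalent inner product, but orthogonality does not. We determine how large an orthogonal set can be rebuilt inside a convex symmetric class. The exponent
$$D^*=\max\Big\{\frac D2,\ \frac{D(D+4)}{3D+4}\Big\}$$
can always be achieved. It is best possible: whenever the computational units have covering numbers $O(\varepsilon^{-D})$, a generic equivalent inner product allows no larger exponent. For increasing sigmoidal perceptrons with $d$ inputs, the best exponent in $L_2([0,1]^d)$ is $2d$, twice the classical one. For a generic equivalent inner product, it is exactly $d$ when $d\ge2$ and $6/5$ when $d=1$.

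**KEY WORDS:** orthogonal sets; $n$-width; variation with respect to a set; equivalent inner products; neural networks.

## 1. INTRODUCTION

To show that neural networks outperform linear methods on a hypothesis class, one needs a lower bound on its $n$-width. Barron [1] obtained such a bound by finding many orthogonal sinusoids in the class. Kůrková and Sanguineti [2] formalized this device through orthogonal sets *not quickly vanishing with respect to $d$*. Hlaváčková-Schindler and Sanguineti [3] based their comparison of linear and perceptron-network models on the presence of such a set in the ball in variation with respect to perceptrons with $d$ inputs. Siegel and Xu [4] later found the exact order $n^{-1/(2d)}$ of the $n$-width of this ball, using finite families that are nearly orthogonal in a weighted space.

In Reference [3], the ambient space depends on the modelling task, and a system may operate in several environments. This suggests a question that does not seem to have been asked. Replace the inner product by an equivalent one, for example by changing the input density. Variation is unaffected, and $n$-widths change by bounded factors, but the orthogonal set is lost. *Does the ball contain another one, and with what exponent?*

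Our main result is that the exponent falls from $D$ to $D^*$ in the worst case. Thus it is halved for $D\ge4$, and it follows a different law for $D<4$. When the computational units have covering numbers $O(\varepsilon^{-D})$, the worst case is also the generic one. Two further results complete the picture. First, a class may require linear models of dimension $\varepsilon^{-D}$ while no exponent above $2D/(D+2)$ is available, so orthogonal sets can miss the curse of dimensionality altogether. Second, the best exponent for perceptrons in $L_2([0,1]^d)$ is $2d$. Consequently, for $d\ge2$, the exponent $d$ used in Reference [3] is exactly the largest one valid for all equivalent inner products.

Several techniques are borrowed. The construction in Section 3 adapts the barrier method of Batson, Spielman and Srivastava [5, 6] and uses the Schur–Naimark completion of a system to an orthonormal one. Section 4 combines Maurey's sampling lemma [7] with a net and small-ball argument in the manner of Gluskin [8]. The functions in Section 5 are periodic relatives of the ridgelets of Donoho [9] and Grohs [10]. The estimate of $n$-widths that they imply is that of Reference [4] and is not claimed as new.

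Section 2 fixes notation and compares orthogonal sets with $n$-widths. Sections 3 and 4 prove the lower and upper bounds for equivalent inner products. Section 5 applies them to perceptrons, and Section 6 states what remains open.

## 2. ORTHOGONAL SETS AND THE COMPLEXITY OF LINEAR MODELS

Let $X$ be a real Hilbert space and $G$ a bounded subset. Put $K=cl\,\mathrm{conv}(G\cup-G)$. The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of $K$. We write $\mathrm{cov}_\varepsilon(G)$ for the $\varepsilon$-covering number of $G$, and
$$d_n(G)=\inf_{\dim V\le n}\ \sup_{g\in G}\ \mathrm{dist}(g,V)=d_n(K)$$
for its $n$-width. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line.

Let $o_n(G)$ be the supremum of those $r$ for which $K$ contains $n$ mutually orthogonal vectors of norm $r$. Call $s>0$ *admissible* for $G$ if there is an orthonormal sequence $(e_n)$ with
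$$\|e_n\|_G\le Cn^{1/s}.$$
Equivalently, some ball in $G$-variation contains an orthogonal set not quickly vanishing with respect to $s$. The *orthogonality index* $\omega(G)$ is the supremum of the admissible exponents, or zero if there are none.

If $s$ is admissible, then $o_n(G)\ge cn^{-1/s}$. The squared norms of the projections of $2n$ orthonormal vectors on an $n$-dimensional subspace sum to at most $n$. Hence
$$o_{2n}(G)\le\sqrt2\,d_n(G).\tag{1}$$
So an admissible $s$ shows that linear models of accuracy $\varepsilon$ need at least $c\varepsilon^{-s}$ basis functions.

Near orthogonality in the sense of diagonal dominance gives nothing more. Suppose that $n$ vectors of $K$ have Gram matrix $r^2(I+O)$, where the absolute row sums of $O$ are at most $1/2$. By the binomial series, those of $(I+O)^{-1/2}$ are at most $\sqrt2$. Applying this matrix to the vectors gives $o_n(G)\ge r/\sqrt2$.

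Throughout, $D>0$ and $\alpha=1/D$. We often assume that
$$\mathrm{cov}_\varepsilon(G)\le C\varepsilon^{-D},\qquad 0<\varepsilon\le1.\tag{2}$$
Then $d_n(G)\le Cn^{-\alpha}$, and (1) gives $\omega(G)\le D$.

*Proposition 1*

(i) If $d_n(G)\ge cn^{-1/D}$ for all $n$, then $2D/(D+2)$ is admissible for $G$.

(ii) There is a set $G$ satisfying (2) and $d_n(G)\ge cn^{-1/D}$ for which $\omega(G)=2D/(D+2)$.

*Proof*

(i) For every closed subspace $V$ of codimension at most $n$,
$$d_n(K)\le C\sqrt n\,\sup\{\|f\|:f\in K\cap V\}.$$
This is the standard comparison of Kolmogorov and Gelfand numbers [11]. So we can choose successively $h_{n+1}\in K$ orthogonal to $h_1,\dots,h_n$, with $\|h_{n+1}\|\ge cn^{-\alpha-1/2}$.

(ii) For $k\le N$, there is a $k\times N$ matrix $M$ with unit columns such that
$$\|x\|_2\le C_1\|Mx\|_2+C_1\sqrt{\ln(2N)/k}\,\|x\|_1\qquad(x\in\mathbb R^N),\tag{3}$$
where $C_1$ is absolute. This is the robust null space property of random sign matrices [12, Chapters 6 and 9].

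Fix an integer $p\ge2$ with $p\alpha\ge\alpha+1/2$, and put $N_1=2$ and $N_{l+1}=N_l^p$. Let $M_l$ satisfy (3), with $N_l$ rows and with columns indexed by $I_l=(N_l,N_{l+1}]$. Let $\delta_a$ be the unit vectors of $\ell_2$. In $X=\ell_2\oplus\bigoplus_l\mathbb R^{N_l}$, take
$$G=\{a^{-\alpha}(\delta_a+M_l\delta_a):a\in I_l,\ l\ge1\}.$$
These vectors have norms $\sqrt2a^{-\alpha}$, so (2) holds. Projecting on $\ell_2$ and using (1), we get $d_n(G)\ge cn^{-\alpha}$.

Every $h\in K$ has the form $x+\sum_lM_lx^{(l)}$, where $\sum_a a^\alpha|x_a|\le1$ and $x^{(l)}$ is the restriction of $x$ to $I_l$. Fix $l$. Let $V$ be spanned by the $\delta_a$ with $a\le N_l$ and by $\mathbb R^{N_1},\dots,\mathbb R^{N_l}$, so that $\dim V\le3N_l$.

Put $\gamma=1/(2+2C_1)$ and $n=\lceil3N_l/\gamma^2\rceil$. Among $n$ orthogonal elements of $K$ of norm $r$, one has projection on $V$ of norm at most $\gamma r$. For this element, $\|M_lx^{(l)}\|_2\le\gamma r$, and (3) gives
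$$r\le\gamma r+\|x^{(l)}\|_2+\sqrt2N_{l+1}^{-\alpha}\le r/2+CN_l^{-\alpha-1/2}\sqrt{\ln N_l}.$$
Thus $o_n(G)\le Cn^{-\alpha-1/2}\sqrt{\ln n}$ for infinitely many $n$. Together with (i), this proves (ii). $\square$

## 3. LOWER BOUNDS FOR EQUIVALENT INNER PRODUCTS

Two inner products are *equivalent* if their norms are. They define the same set $K$ and the same $G$-variation. Put
$$\beta=\frac1{D^*}=\min\Big\{2\alpha,\ \alpha+\frac{2\alpha}{4\alpha+1}\Big\}.\tag{4}$$
Then $\alpha<\beta<\alpha+1/2$, so the following exponent is always larger than that of Proposition 1.

*Theorem 1*

If $D$ is admissible for $G$ with respect to one inner product, then $D^*$ is admissible for $G$ with respect to every equivalent inner product.

*Proof*

We work in the new inner product. Normalizing the given sequence, we obtain unit vectors $f_a$ with $\|f_a\|_G\le Ca^\alpha$ and, for some $\Lambda\ge1$,
$$\Lambda^{-1}\sum c_a^2\le\Big\|\sum c_af_a\Big\|^2\le\Lambda\sum c_a^2.$$
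The upper inequality gives $\sum_a\langle Sf_a,f_a\rangle\le\Lambda\,\mathrm{tr}\,S$ for every positive semidefinite operator $S$ of finite rank. Hence, for each $m\ge1$, one of the first $\lceil\Lambda m\rceil$ vectors, call it $f$, satisfies
$$\|f\|=1,\qquad\langle Sf,f\rangle\le\mathrm{tr}\,S/m,\qquad\|f\|_G\le C_2m^\alpha.\tag{5}$$
The lower inequality and the Cauchy–Schwarz inequality give
$$\|y\|_G\le Cn^{\alpha+1/2}\|y\|\qquad\text{for }y\in F_n:=\mathrm{span}\{f_1,\dots,f_{2n}\}.\tag{6}$$
We give one construction for each term of the minimum in (4).

*First construction.* Suppose that orthonormal $e_1,\dots,e_{n-1}$ have been chosen. Apply (5) with $m=16n^2$ to the orthogonal projection $S$ on their span. Then $\sum_{i<n}|\langle f,e_i\rangle|\le1/4$. For $e_n=(f-Sf)/\|f-Sf\|$, we get
$$\|e_n\|_G\le\frac43\Big(C_2(16n^2)^\alpha+\frac14\max_{i<n}\|e_i\|_G\Big).$$
By induction, $\|e_n\|_G\le2C_2(16n^2)^\alpha$.

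*Second construction.* Put
$$\kappa=\frac1{4\alpha+1},\qquad\epsilon_n=\frac\kappa4n^{-\kappa},\qquad m_n=\frac{24n}{\epsilon_n^2},\qquad u_n=1-\sum_{i>n}\frac{\epsilon_i}{2i}.$$
Then $u_0>0$. For $n\ge1$, we have $1-n^{-\kappa}/8\le u_n<1$ and $u_n>\epsilon_n$.

We construct orthonormal vectors $z_n\in F_n$ and vectors $w_n$ orthogonal to all the $z_i$. Writing $A_n=\sum_{i\le n}w_i\otimes w_i$, we shall maintain
$$\|A_n\|<u_n,\qquad\Phi_n:=\mathrm{tr}\,A_n(u_nI-A_n)^{-1}\le4n/\epsilon_n,\tag{7}$$
starting from $A_0=0$ and $\Phi_0=0$.

At step $n$, choose a unit vector $z_n\in F_n$ orthogonal to the $2n-2$ earlier vectors $z_i,w_i$. Let $P$ be the orthogonal projection on $\mathrm{span}\{z_1,\dots,z_n\}$, and put $B=A_{n-1}(u_nI-A_{n-1})^{-1}$. Then $BP=PB=0$. Each eigenvalue $\lambda$ of $A_{n-1}$ satisfies
$$\frac\lambda{u_{n-1}-\lambda}-\frac\lambda{u_n-\lambda}\ge\frac{\epsilon_n}{2n}\,\frac{\lambda^2}{(u_n-\lambda)^2}.$$
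Therefore
$$\mathrm{tr}\,B+\frac{\epsilon_n}{2n}\mathrm{tr}\,B^2\le\Phi_{n-1}\le\frac{4(n-1)}{\epsilon_n}.\tag{8}$$

Apply (5) with $m=m_n$ to $S=P/n+B/\mathrm{tr}\,B+B^2/\mathrm{tr}\,B^2$, omitting the last two terms if $B=0$. As $\mathrm{tr}\,S\le3$, the resulting vector $f$ satisfies
$$\|Pf\|^2\le\frac{\epsilon_n^2}8,\qquad\langle Bf,f\rangle\le\frac{\epsilon_n}2,\qquad\|Bf\|^2\le\frac{\epsilon_n^2}{8n}\mathrm{tr}\,B^2.$$
Set $t_n=\sqrt{u_n-\epsilon_n}$ and $w_n=t_n(f-Pf)$. Then
$$\Delta:=u_n-\|w_n\|^2-\langle Bw_n,w_n\rangle\ge\epsilon_n/2.$$
Since $(u_nI-A_{n-1})^{-1}=(I+B)/u_n$, the positivity of $\Delta$ implies $\|A_n\|<u_n$. The Sherman–Morrison formula and (8) give
$$\Phi_n=\mathrm{tr}\,B+\frac{\|w_n+Bw_n\|^2}\Delta\le\mathrm{tr}\,B+\frac4{\epsilon_n}+\frac{\epsilon_n}{2n}\mathrm{tr}\,B^2\le\frac{4n}{\epsilon_n}.$$
This proves (7).

Let $\Gamma$ be the Gram matrix of $(w_n)$. By (7), every leading block of $I-\Gamma$ is positive definite. Let $(\lambda_{ni})_{i\le n}$ be its lower triangular Cholesky factor, and put $y_n=\sum_{i\le n}\lambda_{ni}z_i\in F_n$. The $y_n$ have Gram matrix $I-\Gamma$ and are orthogonal to all the $w_i$. So the vectors $e_n=w_n+y_n$ are orthonormal, and
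$$\|y_n\|^2=1-\|w_n\|^2\le Cn^{-\kappa}.$$

With the $f$ and $P$ of step $n$, we have $e_n=t_nf+(y_n-t_nPf)$. The term in parentheses lies in $F_n$ and has norm at most $Cn^{-\kappa/2}$. By (5) and (6),
$$\|e_n\|_G\le Cn^{\alpha(1+2\kappa)}+Cn^{\alpha+(1-\kappa)/2}.$$
Both exponents equal $\alpha+2\alpha/(4\alpha+1)$. $\square$

## 4. UPPER BOUNDS FOR GENERIC INNER PRODUCTS

We now perturb the inner product at random. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms.

Let $\mathrm{Sym}_q$ be the Euclidean space of symmetric $q\times q$ matrices with the norm $\|\cdot\|_2$. A standard Gaussian vector $\Gamma$ in $\mathrm{Sym}_q$ is the symmetric part of a matrix with independent standard Gaussian entries. Hence [13]
$$\mathbb E\|\Gamma\|\le2\sqrt q,\qquad\mathbb P\{\|\Gamma\|>2\sqrt q+t\}\le e^{-t^2/2}.\tag{9}$$

*Lemma 1*

Let $Z$ be a Gaussian vector in $\mathrm{Sym}_q$, with any mean, such that $\mathrm{Var}\,\mathrm{tr}(BZ)\ge\tau^2\|B\|_2^2$ for all $B\in\mathrm{Sym}_q$. Then, for an absolute constant $c>0$,
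$$\mathbb P\{\|Z\|_1\le c\tau q^{3/2}\}\le e^{-q^2}.$$

*Proof*

Let $N=q(q+1)/2$, and let $\mathcal B_1,\mathcal B_2$ be the unit balls of $\|\cdot\|_1,\|\cdot\|_2$. Urysohn's inequality [14, Chapter 1] and (9) give
$$(\mathrm{vol}\,\mathcal B_1/\mathrm{vol}\,\mathcal B_2)^{1/N}\le\mathbb E\|\Gamma\|/\mathbb E\|\Gamma\|_2\le Cq^{-1/2}.$$
So $(\mathrm{vol}\,\mathcal B_1)^{1/N}\le Cq^{-3/2}$. The density of $Z$ is at most $\tau^{-N}$, so the probability is at most $(Cc)^N$. Take $c=e^{-2}/C$. $\square$

*Theorem 2*

Let $G$ satisfy (2), and let $0<\theta\le1/2$. There is a self-adjoint operator $W$ on $X$ with $\|W\|\le\theta$ such that, with respect to the inner product $\langle(I+W)f,g\rangle$,
$$o_n(G)\le n^{-1/D^*}(\ln n)^A$$
for all sufficiently large $n$. The constant $A$ depends only on $D$.

*Proof*

*Step 1: the perturbation.* For $j\ge0$, choose a set $G_j$ of at most $2^j$ points that approximates $G$ within $C2^{-j\alpha}$. Let $X_j$ be the orthogonal complement of $\mathrm{span}\bigcup_{i<j}G_i$ in $\mathrm{span}\bigcup_{i\le j}G_i$, and let $P_j$ be the orthogonal projection on $X_j$. Then $\dim X_j\le2^j$, and
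$$\|P_jf\|\le\Big\|f-\sum_{i<j}P_if\Big\|\le C_02^{-j\alpha}\qquad(f\in K).\tag{10}$$

Let $\Gamma_j$ be independent standard Gaussian symmetric operators on the spaces $X_j$. Define $W=\frac\theta42^{-j/2}\Gamma_j$ on $X_j$, and $W=0$ on the orthogonal complement of all these spaces. By (9), $\|W\|\le\theta$ with probability at least $1-\sum_{j\ge0}\exp(-2^{j+1})>0$. Write $Q=I+W$.

For large $n$, put $L=\ln n$, $J=\lceil(3+D)\log_2n\rceil$ and
$$r=L^An^{-\beta},\qquad E_0=\max\{n^{-2\alpha-1},n^{-4\alpha-1/2}\},\qquad E=L^AE_0.$$
The constant $A$ will be chosen last. In expressions $L^C$, the exponent depends only on $D$ and not on $A$. From (4),
$$\sqrt n\;n^{-\beta(2+D/2)}=E_0.\tag{11}$$
Finally, put $\mu_j=\max\{n,2^j\}$ and $\rho_j=\sqrt{n/\mu_j}$.

*Step 2: nets.* Let $k=\lfloor n/L^5\rfloor$. We claim that, for $j<J$, the set $P_jK$ has a net $\mathcal N_j\subset X_j$ with at most $e^{CkL}$ points and precision
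$$\eta_j=L^Cn^{-1/2}\mu_j^{-\alpha}.$$
If $2^j\le k$, this follows from the volume bound for covering a ball of dimension at most $k$.

If $2^j>k$, we use Maurey's lemma [7]: a point in the closed convex hull of vectors of norm at most $b$ lies within $2b/\sqrt k$ of an average of $k$ of them. Apply it to $\pm P_jG$, with $b=C_02^{-j\alpha}$. Then replace each of the $k$ vectors by a point of a $b/\sqrt k$-net of $\pm P_jG$. By (2), this net can be chosen with at most $n^C$ points, which proves the claim.

Let $\mathcal U$ consist of all families $U=(U_j)_{j<J}$ of operators $U_j:\mathbb R^n\to X_j$ with columns in $\mathcal N_j$. Then
$$\mathrm{card}\,\mathcal U\le e^{CkLnJ}\le e^{Cn^2/L^3}.\tag{12}$$

*Step 3: a probabilistic lower bound.* Call $U\in\mathcal U$ *spread* if $M=\sum_{j<J}\rho_jU_j^*U_j$ has at least $p=\lceil n/2\rceil$ eigenvalues not smaller than $E$. For such a $U$, choose $T_0:\mathbb R^p\to\mathbb R^n$ with $T_0^*MT_0=I$ and $\|T_0\|\le E^{-1/2}$.

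The matrices $\rho_jT_0^*U_j^*U_jT_0$ are positive semidefinite and sum to $I$. One of them, with index $i$, has trace at least $p/J$. Its eigenvalues lie in $[0,1]$, so at least $q=\lceil n/(4J)\rceil$ of them are at least $1/(2J)$. Restricting $T_0$ to the span of $q$ corresponding eigenvectors, we get $T:\mathbb R^q\to\mathbb R^n$ with
$$\|T\|\le E^{-1/2},\qquad\|U_jT\|\le\rho_j^{-1/2}\ \ (j<J),\qquad\|U_iTv\|^2\ge\frac{\|v\|^2}{2J\rho_i}\ \ (v\in\mathbb R^q).\tag{13}$$
This choice does not depend on $W$. Consider the Gaussian matrix
$$Z_U=T^*\Big(\sum_{j<J}U_j^*QU_j-r^2I\Big)T.$$
For $B\in\mathrm{Sym}_q$, the contribution of $\Gamma_i$ alone gives
$$\mathrm{Var}\,\mathrm{tr}(BZ_U)\ge\frac{\theta^2}{16}2^{-i}\|U_iTBT^*U_i^*\|_2^2\ge\frac{\theta^2}{64J^2n}\|B\|_2^2,$$
where we used (13) and $2^{-i}\ge\rho_i^2/n$.

Since $q^2\ge cn^2/L^2$, Lemma 1, (12) and the Borel–Cantelli lemma show that, almost surely, for all large $n$,
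$$\|Z_U\|_1\ge cnL^{-5/2}\quad\text{for every spread }U.\tag{14}$$
Fix a realization of $W$ with this property and with $\|W\|\le\theta$.

*Step 4: an orthogonal family gives a spread element.* Suppose that $n$ is large and $o_n(G)>r$ in the new inner product. Then some operator $H:\mathbb R^n\to X$ with columns in $K$ satisfies $H^*QH=r^2I$. In particular, $\|Hv\|\ge\sqrt{2/3}\,r\|v\|$. Choose $U\in\mathcal U$ such that the columns of $Y_j=P_jH-U_j$ have norms at most $\eta_j$.

Let $j_0$ be the least integer with $C_02^{-j_0\alpha}\le r/10$. Then $2^{j_0}\le Cr^{-D}$. As $\alpha<\beta\le2\alpha$, we have $n\le r^{-D}\le n^2$. Hence $j_0\le J$, and $\rho_j\ge c\sqrt n\,r^{D/2}$ for $j<j_0$.

Put $U'=\sum_{j<j_0}U_j$. By (10) and $\beta<\alpha+1/2$,
$$\|H-U'\|_2^2\le n\Big(\frac{r^2}{100}+\sum_{j<J}\eta_j^2\Big)\le\frac{nr^2}{50}.$$
So $H-U'$ has norm at most $r/5$ on a subspace of dimension at least $n/2$. On that subspace, $\|U'v\|\ge r\|v\|/2$. The $U_j$ have orthogonal ranges, so (11) gives there
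$$\langle Mv,v\rangle\ge c\sqrt n\,r^{2+D/2}\|v\|^2\ge cL^{2A}E_0\|v\|^2\ge E\|v\|^2.$$
Thus $U$ is spread.

*Step 5: the contradiction.* Put $Y_J=H-\sum_{j<J}P_jH$. Since $Q$ commutes with every $P_j$, the identity $H^*QH=r^2I$ becomes
$$-Z_U=\sum_{j<J}T^*(U_j^*QY_j+Y_j^*QU_j)T+\sum_{j\le J}T^*Y_j^*QY_jT.$$
Consequently,
$$\|Z_U\|_1\le4\sum_{j<J}\|U_jT\|_2\|Y_jT\|_2+2\sum_{j\le J}\|Y_jT\|_2^2.$$
There are three kinds of terms.

(a) For $j\le J$, the columns of $Y_j$ have squared norms at most $L^Cn^{-2\alpha-1}$; for $j=J$, this follows from (10). Hence $\|Y_jT\|_2^2\le nL^CE_0/E$.

(b) If $2^j\le n^2$, then $n\le\mu_j\le n^2$, so
$$\eta_j^2/\rho_j\le L^Cn^{-3/2}\mu_j^{1/2-2\alpha}\le L^CE_0.$$
By (13), $\|U_jT\|_2\|Y_jT\|_2\le n\eta_j(\rho_jE)^{-1/2}\le nL^C\sqrt{E_0/E}$.

(c) If $2^j>n^2$, the columns of $U_j$ have norms at most $C2^{-j\alpha}$, by (10). Therefore
$$\|U_jT\|_2\|Y_jT\|_2\le Cn2^{-j\alpha}\eta_j/E\le nL^Cn^{-4\alpha-1/2}/E\le nL^CE_0/E.$$

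Summing, we get $\|Z_U\|_1\le nL^{C-A/2}$. For $A>2C+5$ and large $n$, this contradicts (14). $\square$

Identify the equivalent inner products with the bounded, positive, invertible operators $Q$ on $X$. With the operator norm, they form a Baire space. A property is *generic* if it holds on a dense $G_\delta$ subset of this space.

*Corollary 1*

Let $G$ satisfy (2), and let $D$ be admissible for $G$. Then $D^*\le\omega(G)\le D$ for every equivalent inner product, and $\omega(G)=D^*$ for a generic one.

*Proof*

Condition (2) holds for all equivalent norms, so the inequalities follow from Theorem 1 and (1).

By (2), $K$ is compact. Taking limits of orthogonal $n$-tuples shows that $o_n(G)$ is upper semicontinuous in $Q$. So, for every rational $s>D^*$ and every integer $N$, the set of those $Q$ for which $o_n(G)<n^{-1/s}$ for some $n\ge N$ is open. It is also dense, because Theorem 2 can be applied starting from any equivalent inner product. On the intersection of these countably many sets, $\omega(G)\le D^*$. $\square$

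*Example 1 (A change of the input density)*

The whole loss can be caused by a density with two values. Apply Theorem 2 with $\theta=1/2$ to $G_0=\{a^{-1/D}\delta_a:a\ge1\}\subset\ell_2$. Let $V_1,V_2$ be linear isometries of $\ell_2$ into the $L_2$ spaces of the two halves of $[0,1]^d$, and put
$$V=V_1(\tfrac12I+W)^{1/2}+V_2(\tfrac12I-W)^{1/2}.$$
For the uniform density, $V$ is an isometry, so $\omega(VG_0)=D$. For the density equal to $3/2$ on the first half and $1/2$ on the second, $\langle Vx,Vy\rangle=\langle(I+W)x,y\rangle$. Hence $\omega(VG_0)=D^*$.

## 5. APPLICATION TO SIGMOIDAL PERCEPTRONS

Let $\sigma:\mathbb R\to[0,1]$ be a sigmoidal function, i.e. a measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $P_d(\sigma)$ be the set of functions $\sigma(v\cdot x+b)$ on $[0,1]^d$, and let $\vartheta$ be the Heaviside function.

*Theorem 3*

In $L_2([0,1]^d)$, the exponent $2d$ is admissible for $P_d(\sigma)$. If $\sigma$ is non-decreasing, then $\omega(P_d(\sigma))=2d$ and
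$$cn^{-1/(2d)}\le o_n(P_d(\sigma))\le Cn^{-1/(2d)}.$$

*Proof*

Every element of $P_d(\vartheta)$ is an $L_2$ limit of elements of $P_d(\sigma)$. If $\sigma$ is non-decreasing, then $\sigma(t)=\int\vartheta(t-s)\,d\sigma(s)$ outside a countable set, so the two variations coincide (cf. Reference [15]).

Heaviside perceptrons are parametrized by $S^{d-1}\times[-\sqrt d,\sqrt d]$. Moving the parameter by $t$ changes the function only in a slab of volume at most $Ct$. Hence $P_d(\vartheta)$ satisfies (2) with $D=2d$ (cf. Reference [16]). By (1), it remains to prove that $2d$ is admissible for $G=P_d(\vartheta)$.

*The orthonormal system.* Take a real $\phi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\phi(k-u)^2=1$ for all $u$. Write $x=(x_1,x')$ and $k=(k_1,k')$, and put $\varphi(\xi)=\prod_s\phi(\xi_s)$ for $\xi\in\mathbb R^{d-1}$. When $d=1$, the $(d-1)$-dimensional variables are absent. For
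$$R\in\{1,3,9,\dots\},\qquad\ell\in\{0,2,\dots,2R-2\}^{d-1},\qquad b\in\{0,\dots,R-1\},$$
define
$$F_{R,\ell,b}(x)=R^{-1/2}\sum_{k\in\mathbb Z^d}\phi\Big(\frac{k_1}R-2\Big)\varphi\Big(k'-\frac{k_1\ell}R\Big)e^{2\pi i(k\cdot x-k_1b/R)}.$$
Its frequencies satisfy $R<k_1<3R$ and $|k'-k_1\ell/R|_\infty<1$. So different pairs $(R,\ell)$ have disjoint spectra. For the same pair, summing first over $k'$ and then over each residue class of $k_1$ modulo $R$ gives
$$\langle F_{R,\ell,b},F_{R,\ell,b'}\rangle=\frac1R\sum_{a=0}^{R-1}e^{2\pi ia(b'-b)/R}.$$
Thus the $F_{R,\ell,b}$ are orthonormal. As all frequencies have $k_1>0$, so are the functions $\sqrt2\,\mathrm{Re}\,F_{R,\ell,b}$.

List these functions by increasing $R$. There are $R^d$ for each $R$, so the $n$th has $R\le3n^{1/d}$. It therefore suffices to prove that
$$\|\mathrm{Re}\,F_{R,\ell,b}\|_G\le C\sqrt R.\tag{15}$$

*The estimate of variation.* Let $\psi(y)=\int\varphi(\xi)e^{2\pi i\xi\cdot y}d\xi$. Fix $\chi\in C_c^\infty(\mathbb R^{d-1})$ equal to $1$ on $[0,1]^{d-1}$. For $\nu\in\mathbb Z^{d-1}$, put
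$$\chi_\nu=\chi\,\psi(\cdot+\nu),\qquad t_\nu(x)=x_1+\frac{\ell\cdot(x'+\nu)-b}R.$$
On the cube, Poisson summation in $k'$ gives
$$F_{R,\ell,b}(x)=R^{-1/2}\sum_\nu\sum_{k_1}\phi\Big(\frac{k_1}R-2\Big)\chi_\nu(x')e^{2\pi ik_1t_\nu(x)}.$$
Into each term, insert the inversion formula $\chi_\nu(x')=\tau^{d-1}\int\hat\chi_\nu(\tau z)e^{2\pi i\tau z\cdot x'}dz$ with $\tau=k_1/R$. This gives a superposition of ridge functions,
$$F_{R,\ell,b}(x)=R^{-1/2}\sum_\nu\int_{\mathbb R^{d-1}}B_{\nu,z}\Big(t_\nu(x)+\frac{z\cdot x'}R\Big)dz,\tag{16}$$
where
$$B_{\nu,z}(t)=\sum_{k_1}a_{\nu,z}(k_1/R)e^{2\pi ik_1t},\qquad a_{\nu,z}(\tau)=\phi(\tau-2)\tau^{d-1}\hat\chi_\nu(\tau z).$$
The function $\psi$ is a Schwartz function, and $a_{\nu,z}$ is supported in $(1,3)$. Hence, for every $N$,
$$\|a_{\nu,z}\|_{C^2}\le C_N(1+|\nu|)^{-N}(1+|z|)^{-N}.\tag{17}$$

For $a\in C_c^\infty(1,3)$, Poisson summation yields
$$\int_0^1\Big|\sum_ka(k/R)e^{2\pi ikt}\Big|dt\le\|\hat a\|_{L_1}\le C\|a\|_{C^2}.$$
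Applying this to $\tau a_{\nu,z}(\tau)$, and bounding $B_{\nu,z}$ term by term, we get
$$\sup|B_{\nu,z}|+\int_0^1|B_{\nu,z}'|\le CR\|a_{\nu,z}\|_{C^2}.$$

If $B$ is smooth and $t(x)$ is affine with range $[t_0,t_1]$ on the cube, then
$$B(t(x))=B(t_0)+\int_{t_0}^{t_1}B'(s)\,\vartheta(t(x)-s)\,ds.$$
In (16), the range has length at most $C(1+|z|)$, and $B_{\nu,z}$ has period one. So the real part of the integrand has $G$-variation at most $CR(1+|z|)\|a_{\nu,z}\|_{C^2}$. As $K$ is closed and convex, these bounds can be summed and integrated. With (17), this proves (15). $\square$

Corollary 1, applied to $P_d(\vartheta)$ with $D=2d$, now gives the following.

*Corollary 2*

Let $\sigma$ be a non-decreasing sigmoidal function. Put $s_1=6/5$, and $s_d=d$ for $d\ge2$. Then $s_d$ is admissible for $P_d(\sigma)$ with respect to every inner product equivalent to that of $L_2([0,1]^d)$. In particular, this holds for every measurable input density bounded above and away from zero. For a generic equivalent inner product, no larger exponent is admissible.

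*Example 2 (Barron's class)*

Consider the restrictions to $[0,1]^d$ of the functions with $\int(1+|\xi|)|\hat f(\xi)|\,d\xi\le1$. Let $G$ consist of the functions $\sin(\pi k\cdot x)/(1+|k|)$ and $\cos(\pi k\cdot x)/(1+|k|)$, $k\in\mathbb Z^d$. Fix a smooth cut-off equal to one on the cube and supported in $(-1/2,3/2)^d$.

Multiplying $f$ by the cut-off and expanding in a Fourier series of period two shows that the class lies in $CK$. Multiplying the elements of $G$ by the cut-off shows that its closure contains $cK$. The set $G$ satisfies (2) with $D=d$, and the frequencies $k\in2\mathbb Z^d$ make $d$ admissible. Thus Corollary 1 applies. Table I collects the resulting values.

Table I. Orthogonality indices of some hypothesis classes.

| Hypothesis class | Index in $L_2([0,1]^d)$ | Generic (and smallest) index |
|---|---|---|
| Perceptron ball, $d=1$ | $2$ | $6/5$ |
| Perceptron ball, $d\ge2$ | $2d$ | $d$ |
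| Barron's class, $d\le3$ | $d$ | $d(d+4)/(3d+4)$ |
| Barron's class, $d\ge4$ | $d$ | $d/2$ |

## 6. CONCLUDING REMARKS

For perceptrons with uniformly distributed inputs, orthogonal sets detect the full complexity $\varepsilon^{-2d}$ of linear models. This is an exceptional property of the inner product. When $d\ge2$, an arbitrarily small perturbation leaves the order of complexity unchanged, but reduces what orthogonal or diagonally dominant families can detect to its square root, up to logarithms.

The threshold $D=4$ separates two ways of restoring orthogonality. For $D\ge4$, it is optimal to select about one vector in every $n$ among the first $n^2$ and to apply the Gram–Schmidt process. For $D<4$, it is cheaper to select from fewer vectors and to cancel the remaining correlations inside a Euclidean section of the ball. Theorem 2 shows that no other construction gives a better exponent.

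Two questions remain open. Although the indices are exact, the bounds on $o_n$ in Theorems 1 and 2 differ by a power of $\ln n$. Also, Example 1 uses specially chosen computational units. We do not know whether an input density, bounded above and away from zero, can bring the index of the perceptron ball below $2d$.
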